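# Estimation of the conditional expected shortfall without trimming the extreme regression quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional expected shortfall can be estimated by a weighted integral of regression quantiles. The limit theory of Leorato, Peracchi and Tanase for this estimator requires the integral to stop at a fixed positive level. We remove this restriction in a linear quantile model with bounded, stationary and ergodic covariates, where the quantile density has the same order at all covariate values and is Hölder continuous on the logarithmic scale. For weights of order $p^\nu$ near zero, $\nu>-1/2$, and at interior covariate values, we give a necessary and sufficient condition for asymptotic normality under any vanishing amount of trimming, including none. For regularly varying quantile densities with extreme value index in $(1/2,1)$, a limiting tail scale and continuous covariates, we find the non-Gaussian limit of the unweighted estimator and the exact asymptotics of its heavy tail. Unlike its counterpart without covariates, this limit need not be stable. In the same range of the index, under a second-order Pareto condition with known exponent, data-driven weights attain the minimax rate, which is polynomially faster than the rate for uniform weights.

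*Keywords:* expected shortfall, extremal quantile regression, L-statistics, domain of attraction, minimax rate.

## 1. Introduction

Regression quantiles (Koenker and Bassett [13]) describe a conditional distribution one level at a time, and many summaries of that distribution are obtained by averaging them over a range of levels. When the range stays away from zero and one, such averages are well understood (Koenker and Portnoy [14], Gutenbrunner and Jurečková [9]). In risk measurement the range reaches zero, and the levels that are hardest to estimate are those with the largest losses.

Let $Y_t$ be the return on an asset between $t$ and $t+1$, let $X_t$ be a vector of covariates known at time $t$, and let $Q(p\,|\,x)$ be the conditional quantile function. The $\alpha$-level conditional expected shortfall (CES) is

$$\tau(\alpha\,|\,x)=\frac1\alpha\int_0^\alpha Q(p\,|\,x)\,\mathrm dp .$$

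Peracchi and Tanase [21] estimate it by the integrated conditional quantile function (ICQF) estimator, which substitutes regression quantiles in this formula. Leorato, Peracchi and Tanase [15] introduce a weighted version (WICQF), prove its asymptotic normality, and optimize the weights. Their Theorem 3 confines the integral to $[\alpha_0,\alpha]$ for a fixed $\alpha_0>0$, so it does not cover the CES itself. They leave the case $\alpha_0\to0$ open.

Without covariates much more is known. Csörgő, Haeusler and Mason [6] and Mason and Shorack [18] characterize asymptotic normality of trimmed sums and L-statistics. Beare and Kaji [1] give exact conditions for root-$T$ convergence of the integrated quantile process, and Linton and Xiao [17] obtain stable limits for the expected shortfall under infinite variance. The arguments for order statistics do not carry over to regression quantiles, which solve a linear program and need not be monotone in the responses.

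With covariates, the closest work is Chernozhukov [2], who derives the joint limit of finitely many extreme, or finitely many intermediate, regression quantiles. Zhang, Wu and Gao [23] give a Bahadur representation for high regression quantiles of dependent data. An integral down to zero requires control of the extreme, intermediate and central levels at once. Other estimators of the CES are studied by Dimitriadis and Bayer [7], Chetverikov, Liu and Tsyvinski [3], He, Tan and Zhou [12], and Li, Zhang and He [16]. Their root-$T$ Gaussian limits concern tails with finite variance.

We work with a linear model for the lower conditional quantiles, bounded ergodic covariates and a regular quantile density (conditions A.1–A.3 below), and we estimate the CES at interior covariate values. There are three results.

First, for weights of order $p^\nu$ near zero, $\nu>-1/2$, we characterize asymptotic normality of the WICQF estimator for every trimming sequence that tends to zero. In particular, the untrimmed ICQF estimator is asymptotically normal if and only if the loss beyond the $\alpha$th conditional quantile is in the domain of attraction of the normal law. No mixing or regular variation is assumed.

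Second, for regularly varying tails with extreme value index in $(1/2,1)$ and continuous covariates, we derive the limit of the ICQF estimator. The usual linear approximation can give the wrong answer here. The tail of the true limit depends on the convex hull of the design, and the limit need not be stable.

Third, we return to the choice of weights. We show that the gain from the optimal weights of [15] is lost when their consistency constraint is estimated by substitution. A different way of imposing that constraint does yield a gain. For the same range of the index, under a second-order Pareto condition with known exponent, it raises the rate of convergence to the minimax rate.

Theorem 3 of [15] allows any quantile estimator that converges weakly to a Gaussian process. We treat only their leading case, linear quantile regression, and we assume correct specification in the lower tail.

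Section 2 describes the model and the estimators. Section 3 characterizes asymptotic normality, and Section 4 treats infinite variance. Section 5 studies the choice of weights. Section 6 gives examples, and Section 7 concludes. The longer proofs are in the appendix.

## 2. The model and the estimators

Let $\mathcal F_t$ be the information available at time $t$. The $k$-vector $X_t$ is $\mathcal F_t$-measurable, and $Y_t$ is $\mathcal F_{t+1}$-measurable. We write $X$ for a generic copy of $X_t$ and put $\mu=\mathbb EX$.

**A.1** The process $\{X_t\}$ is stationary and ergodic. The first coordinate of $X$ is one, its support $\mathcal X$ is compact, and $\mathbf D=\mathbb EXX^\top$ is positive definite.

**A.2** For some $\bar\alpha\in(\alpha,1)$ and all $p\in(0,\bar\alpha]$, the $p$th quantile of $Y_t$ given $\mathcal F_t$ is $X_t^\top\beta(p)$.

**A.3** The function $\beta$ is continuously differentiable, and $Q(p)=\mu^\top\beta(p)$ has derivative $q(p)>0$. There are $\kappa\in(0,1]$, $L<\infty$ and $\eta\in(0,1/2]$ such that

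$$x^\top\beta'(p)\ge\kappa\,q(p),\qquad \|\beta'(u)-\beta'(p)\|\le L\,q(p)\,|u/p-1|^\eta$$

for all $x\in\mathcal X$ and all $u,p\in(0,\bar\alpha]$ with $1/2\le u/p\le2$.

These conditions allow past returns to affect future covariates, and they leave the upper part of the distribution unrestricted. Condition A.3 holds in a linear location-scale model with positive scale on $\mathcal X$ whenever $p|q'(p)|/q(p)$ is bounded, which is the condition of Csörgő and Révész [5]. It also allows the direction of $\beta'(p)$ to change with $p$ without converging.

The weighting function satisfies the following condition.

**A.4** The function $w$ is measurable. For some $\nu>-1/2$, the ratio $w(p)/p^\nu$ is bounded on $(0,\alpha]$, and is bounded below by a positive constant on some interval $(0,p^*]$.

Uniform weights $w=1/\alpha$ correspond to $\nu=0$. Negative weights are allowed away from zero.

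Let $\hat\beta(p)$ be any jointly measurable choice of minimizer of

$$\sum_{t=1}^T\left[p\,(Y_t-X_t^\top b)+(X_t^\top b-Y_t)_+\right], \tag{2.1}$$

which is the asymmetric absolute loss.

**Definition 1.** *Given a deterministic sequence $\alpha_T\in[0,\alpha)$ with $\alpha_T\to0$, the WICQF estimator is*

$$\hat\tau_T(x)=\int_{\alpha_T}^\alpha w(p)\,x^\top\hat\beta(p)\,\mathrm dp .$$

*The untrimmed ICQF estimator is the case $\alpha_T=0$, $w=1/\alpha$.*

One can take $\hat\beta$ to be a step function. The integral is then a finite weighted sum over the grid formed by its jumps, and there is no discretization error. We denote by $\mathcal X^\circ$ the relative interior of the convex hull of $\mathcal X$.

## 3. Asymptotic normality

Put $p_T=\max(\alpha_T,1/T)$ and

$$h(p)=p^{1+\nu}q(p),\qquad \Lambda(u)=\int_u^\alpha h(p)^2\,\mathrm dp .$$

With $\mathbf J(p)=\mathbb E[XX^\top/X^\top\beta'(p)]$, the variance formula for a fixed trimming level $u$ is

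$$\sigma^2(u)=\int_u^\alpha\!\!\int_u^\alpha w(p)w(r)\,[\min(p,r)-pr]\;x^\top\mathbf J(p)^{-1}\mathbf D\,\mathbf J(r)^{-1}x\;\mathrm dp\,\mathrm dr .$$

Since no moments are assumed, we first center the estimator at

$$\tau_T(x)=\int_{\alpha_T}^\alpha w(p)\,x^\top\beta(p\vee T^{-1})\,\mathrm dp .$$

**Theorem 1.** *Assume A.1–A.4 and let $x\in\mathcal X^\circ$. Then $\sigma^2(p_T)\asymp\Lambda(p_T)$, and the following are equivalent:*

*(i) $[\hat\tau_T(x)-b_T]/c_T\xrightarrow{d}\mathcal N(0,1)$ for some constants $b_T$ and $c_T>0$.*

*(ii) $h(p_T)^2/[T\Lambda(p_T)]\to0$.*

*(iii) $\sqrt T\,[\hat\tau_T(x)-\tau_T(x)]/\sigma(p_T)\xrightarrow{d}\mathcal N(0,1)$.*

*Condition (ii) always holds if $T\alpha_T\to\infty$. If $T\alpha_T$ is bounded, it holds if and only if $\Lambda$ is slowly varying at zero.*

The normal approximation is therefore valid as soon as the expected number of trimmed observations diverges, however slowly. It is also valid with no trimming if $\Lambda$ is bounded or diverges slowly. In that case the centering can be replaced by the parameter of interest.

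**Corollary 1.** *Assume A.1–A.4, and let $x\in\mathcal X^\circ$ and $\alpha_T=0$.*

*(i) If $\Lambda$ is slowly varying at zero, then $\int_0^\alpha w(p)\,x^\top\beta(p)\,\mathrm dp$ is finite and may replace $\tau_T(x)$ in Theorem 1(iii).*

*(ii) Let $w=1/\alpha$ and $S_t=(X_t^\top\beta(\alpha)-Y_t)_+$. The ICQF estimator is asymptotically normal if and only if the law of $S_t$ is in the domain of attraction of the normal law.*

*(iii) Let $w=1/\alpha$. The sequence $\sqrt T[\hat\tau_T(x)-b_T]$ is tight for some constants $b_T$ if and only if $\mathbb ES_t^2<\infty$. In that case*

$$\sqrt T\,[\hat\tau_T(x)-\tau(\alpha\,|\,x)]\xrightarrow{d}\mathcal N(0,\sigma^2(0+)).$$

Sufficiency in Theorem 1 rests on a Bahadur representation that is uniform down to levels of order $1/T$. It is modeled on the weighted approximations of Csörgő, Csörgő, Horváth and Mason [4] for sample quantiles.

Necessity adapts a classical fact about infinitely divisible laws, namely that a Poisson component makes the tails heavier than normal (Sato [22], Section 26). Our estimator is not a sum, so we use a geometric argument. It shows that, when (ii) fails, $m$ extreme losses lower the standardized estimator by a multiple of $m^{1+\nu}$, wherever their covariates lie.

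## 4. The infinite-variance case

We now consider the untrimmed ICQF estimator under the following condition.

**A.5** The function $q$ is regularly varying at zero with index $-1-\xi$, where $1/2<\xi<1$, and $\beta'(p)/q(p)\to\gamma$ as $p\to0$. The nonconstant coordinates of $X$, if any, have a joint density.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. Let $X_1^*,X_2^*,\dots$ be independent copies of $X$, independent of these points, and put $Y_i^*=-\Gamma_i^{-\xi}X_i^{*\top}\gamma$. For $v>0$ define

$$Z(v)=\arg\max_b\,\{v\,\mu^\top b-\Psi(b)\},\qquad \Psi(b)=\sum_{i\ge1}(X_i^{*\top}b-Y_i^*)_+ . \tag{4.1}$$

For a single $v$, this is the limit found by Chernozhukov [2] for the regression quantile of level $v/T$. We also need the compact convex set

$$\mathcal P=\{b:\ \mu^\top b=1,\ x^\top b\ge0\text{ for all }x\in\mathcal X\}$$

and the maximizer $\vartheta(x)=\arg\max_{b\in\mathcal P}x^\top b$. Convex functions are differentiable almost everywhere, so $\vartheta(X)$ is almost surely unique under A.5.

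**Theorem 2.** *Assume A.1–A.3 and A.5, and let $w=1/\alpha$ and $\alpha_T=0$.*

*(i) Almost surely, $Z(v)$ is unique for almost every $v$. The limit*

$$\Xi=\lim_{K\to\infty}\int_0^K[Z(v)+\gamma v^{-\xi}]\,\mathrm dv$$

*exists in probability, and for every $x\in\mathcal X^\circ$,*

$$\frac{\alpha T}{|Q(1/T)|}\,[\hat\tau_T(x)-\tau(\alpha\,|\,x)]\xrightarrow{d}x^\top\Xi .$$

*(ii) For every $x\in\mathbb R^k$,*

$$\lim_{r\to\infty}r^{1/\xi}\Pr\{x^\top\Xi<-r\}=c(x),\qquad c(x)=\mathbb E\big[X^\top\gamma\;x^\top\vartheta(X)\big]_+^{1/\xi}.$$

*For $x\in\mathcal X^\circ$ there is $C$ such that $\Pr\{x^\top\Xi>r\}\le C\exp(-r^{1/(1-\xi)}/C)$ for all $r>0$.*

*(iii) If $x\in\mathcal X^\circ$ and $\Gamma(2-1/\xi)\,c(x)<(x^\top\gamma)^{1/\xi}$, where $\Gamma(\cdot)$ is the gamma function, then $x^\top\Xi$ does not have a stable law.*

Part (ii) describes the effect of one very large loss observed at $X$. It moves the integrated coefficient vector in the direction $-\vartheta(X)$, which depends on the design only through its mean and its convex hull. Section 6 shows that the inequality in (iii) can hold even in a location model.

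## 5. Rate-optimal WICQF estimators

By Theorem 1, weights that vanish fast enough at zero give a root-$T$ normal limit even when the variance is infinite. To estimate the CES, however, the weighted and unweighted integrals of $Q(\cdot\,|\,x)$ must coincide. This constraint involves the unknown quantile function.

In Section 5 of [15] it is imposed on a fixed grid by substitution. Let $\mathbf Q$ be the vector of conditional quantiles on the grid, and let $\hat{\mathbf Q}$ be a root-$T$ consistent estimator with positive definite asymptotic variance $\mathbf V$. Let $\hat{\mathbf V}$ be consistent for $\mathbf V$, and let $\tau_0$ and $\hat\tau_0$ be the averages of the entries of $\mathbf Q$ and $\hat{\mathbf Q}$. The estimated weights $\hat{\mathbf w}$ minimize $\mathbf w^\top\hat{\mathbf V}\mathbf w$ subject to

$$\mathbf w^\top\boldsymbol\imath=1,\qquad|\mathbf w^\top\hat{\mathbf Q}-\hat\tau_0|\le r_T ,$$

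where $\boldsymbol\imath$ is a vector of ones.

**Proposition 1.** *If $r_T=0$, then $\hat{\mathbf w}^\top\hat{\mathbf Q}=\hat\tau_0$. If $r_T\to0$, $r_T\sqrt T\to\infty$ and $\boldsymbol\imath^\top\mathbf V^{-1}\mathbf Q\ne\tau_0\,\boldsymbol\imath^\top\mathbf V^{-1}\boldsymbol\imath$, then $|\hat{\mathbf w}^\top\hat{\mathbf Q}-\tau_0|/r_T\to1$ in probability.*

The first statement is the constraint itself. For the second, if the inequality constraint is slack, convexity gives $\hat{\mathbf w}=\hat{\mathbf V}^{-1}\boldsymbol\imath/\boldsymbol\imath^\top\hat{\mathbf V}^{-1}\boldsymbol\imath$. With probability tending to one this vector is infeasible, so the constraint binds. The claim follows from $\hat\tau_0-\tau_0=o_P(r_T)$.

Thus the estimator is consistent, as stated in Corollary 2 of [15], but it does not inherit the variance of the infeasible optimum. A real gain is possible if the constraint is imposed through a model for the tail.

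Fix the law of a process $\{X_t\}$ satisfying A.1, the constants in A.2 and A.3 with $L\ge7$, and numbers $\rho>0$ and $1/2<\xi_1<\xi_2<1$. For $\xi\in[\xi_1,\xi_2]$, let $\mathcal M_\xi$ be the set of data generating processes that satisfy A.2, A.3 and

$$\|\beta'(p)-\xi\gamma\,p^{-1-\xi}\|\le L\,p^{\rho-1-\xi},\qquad 0<p\le\bar\alpha, \tag{5.1}$$

for some $\gamma$ with $1/L\le\mu^\top\gamma\le L$.

For a threshold $u=u_T$, we keep uniform weights on $(u,\alpha]$ and move the remaining mass to the levels $u$ and $2u$:

$$\tilde\tau_T(x)=\frac{x^\top}{\alpha}\left\{\int_u^\alpha\hat\beta(p)\,\mathrm dp+u[1+\varphi(\hat\xi)]\,\hat\beta(u)-u\,\varphi(\hat\xi)\,\hat\beta(2u)\right\},$$

where

$$\varphi(\xi)=\frac{\xi}{(1-\xi)(1-2^{-\xi})},\qquad \hat\xi=\log_2\frac{\bar X^\top[\hat\beta(2u)-\hat\beta(u)]}{\bar X^\top[\hat\beta(4u)-\hat\beta(2u)]}.$$

Here $\bar X$ is the sample mean of the covariates. The estimate $\hat\xi$ is projected on $[\xi_1,\xi_2]$, and is set to $\xi_1$ if undefined. The weights add up to one, and at $\hat\xi=\xi$ they satisfy the consistency constraint for an exact Pareto tail.

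The idea of replacing the extreme observations by a fitted tail is due to Peng [20] for the mean, and was applied to the unconditional expected shortfall by Necir, Rassoul and Zitikis [19]. The estimator $\hat\xi$ is the Pickands-type estimator of [2]. The lower bound below uses a tail perturbation in the manner of Hall and Welsh [11].

**Theorem 3.** *Let $x\in\mathcal X^\circ$ and $\epsilon_T(\xi)=T^{-(1-\xi+\rho)/(1+2\rho)}$.*

*(i) If $u=T^{-1/(1+2\rho)}$, then $\tilde\tau_T(x)-\tau(\alpha\,|\,x)=O_P(\epsilon_T(\xi))$, uniformly over $\mathcal M_\xi$ and $\xi\in[\xi_1,\xi_2]$.*

*(ii) For each $\xi\in[\xi_1,\xi_2]$ there is $c>0$ such that, for large $T$, every estimator $\check\tau$ satisfies*

$$\sup_{\mathcal M_\xi}\Pr\{|\check\tau-\tau(\alpha\,|\,x)|\ge c\,\epsilon_T(\xi)\}\ge1/4 .$$

*(iii) For a fixed process in $\mathcal M_\xi$ with $\xi_1<\xi<\xi_2$, if $Tu\to\infty$ and $Tu^{1+2\rho}\to0$, then $\sqrt T\,u^{\xi-1/2}[\tilde\tau_T(x)-\tau(\alpha\,|\,x)]$ has a centered, nondegenerate normal limit.*

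The error of the ICQF estimator in this class has order $T^{-(1-\xi)}$. Since $\xi>1/2$, the order $\epsilon_T(\xi)$ is smaller by a power of $T$.

## 6. Examples

Consider a linear location-scale model with covariates satisfying A.1 and positive scale on $\mathcal X$. If the left tail is generalized Pareto with shape parameter $\xi$, then $h(p)\asymp p^{\nu-\xi}$. The untrimmed WICQF estimator is therefore asymptotically normal exactly when $\xi\le\nu+1/2$.

For Student errors with $d$ degrees of freedom, $\xi=1/d$ and (5.1) holds with $\rho=2/d$. The rates are as follows.

| Degrees of freedom | Rate of the ICQF estimator | Normal limit | Rate of $\tilde\tau_T$ |
|---|---|---|---|
| $d>2$ | $T^{1/2}$ | yes | |
| $d=2$ | $(T/\log T)^{1/2}$ | yes | |
| $1<d<2$ | $T^{1-1/d}$ | no | $T^{(d+1)/(d+4)}$ |

Next consider a location model with independent data satisfying A.5, so that $\gamma=(1,0)^\top$. Let $X=(1,X_2)^\top$, where $X_2$ has mean zero and a density with support $[-1,1]$. Then $\vartheta(X)=(1,\operatorname{sign}X_2)^\top$. With $\delta=\Pr\{X_2>0\}$ and $|x_2|<1$,

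$$c(x)=\delta\,(1+x_2)^{1/\xi}+(1-\delta)(1-x_2)^{1/\xi}.$$

Any $\delta\in(0,1)$ is compatible with these requirements, and $c(x)$ is arbitrarily small when $\delta$ is small and $x_2$ is close to one. By Theorem 2(iii), nonstable limits occur for every $\xi\in(1/2,1)$.

Finally, let $X_2$ be uniform. The usual linear approximation to the estimation error is the sample mean of $(1+3x_2X_{t2})(\mathbb ES_t-S_t)/\alpha$. For $1/3<|x_2|<1$ the first factor takes both signs, so this mean has a stable limit with two Pareto tails. By Theorem 2(ii), the right tail of the true limit is lighter than normal.

## 7. Conclusions

In a linear quantile model with bounded ergodic covariates and a regular quantile density, the extreme regression quantiles need not be discarded. For weights satisfying A.4 and interior covariate values, one condition on the weights, the tail and the trimming decides whether the WICQF estimator is asymptotically normal. For the heavy tails of Sections 4 and 5, covariates change the nature of the limit, and weighting can improve the rate of convergence.

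We have not treated unbounded covariates or a misspecified quantile model, and the threshold in Theorem 3 depends on the second-order exponent $\rho$.

## Appendix A.

### Preliminaries

Fix $x\in\mathcal X^\circ$. In Lemmas 1–3, the positive constants $c,C$ and the $o_P(1)$ terms are controlled by $x$, $w$, $\alpha$, the law of $\{X_t\}$ and the constants in A.2–A.3. They are otherwise uniform in $\beta$.

By the randomized probability integral transform, after enlarging the filtration, there are $\mathcal F_{t+1}$-measurable uniform variables $U_t$, independent of $\mathcal F_t$, such that

$$Y_t=X_t^\top\beta(U_t)\ \text{ if }U_t\le\bar\alpha,\qquad Y_t\ge X_t^\top\beta(\bar\alpha)\ \text{ otherwise}.$$

The $U_t$ are independent, and $U_{(1)}$ denotes the smallest of $U_1,\dots,U_T$. Put $s(p)=p\,q(p)$, $\mathbf D_T=T^{-1}\sum_tX_tX_t^\top$ and

$$M(p)=\frac1T\sum_tX_t\,(p-1\{U_t\le p\}),\qquad \mathbf J_T(p)=\frac1T\sum_t\frac{X_tX_t^\top}{X_t^\top\beta'(p)} .$$

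By A.1, $\|b\|\le C\,\mathbb E|X^\top b|$ for all $b$. Hence A.3 gives $\|\beta'(p)\|\le Cq(p)$, and $y^\top\beta'(p)\asymp q(p)$ for $y$ in the convex hull of $\mathcal X$. It also gives

$$q(u)\asymp q(p)\quad(1/2\le u/p\le2),\qquad p\,h(p)^2\asymp\Lambda(p)-\Lambda(2p)\le\Lambda(p)\quad(p\le\alpha/2). \tag{A.1}$$

We use two standard inequalities.

- **Freedman's inequality [8].** If martingale differences are bounded by $b$ and their conditional variances sum to at most $v$, their sum exceeds $\sqrt{2vz}+bz$ in absolute value with probability at most $2e^{-z}$.
- **Hardy's inequality.** For $f\ge0$, $\int_0^\infty(\int_v^\infty f(p)\,p^{-1}\mathrm dp)^2\,\mathrm dv\le4\int_0^\infty f^2$.

Balls of covariate values are taken within the affine hull of $\mathcal X$, which is the hyperplane of vectors with first coordinate one. Choose $\varepsilon_0>0$ so that the union $\mathcal C$ of the closed balls of radius $2\varepsilon_0$ around $x$ and $\mu$ lies in $\mathcal X^\circ$.

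The unit vectors $b$ with $\min_{y\in\mathcal C}y^\top b\le0$ form a compact set. For each of them, $y\mapsto y^\top b$ is negative somewhere on $\mathcal X$. Otherwise it would be nonnegative on the convex hull and zero at a relative interior point, hence identically zero, contrary to A.1. By compactness there are finitely many open balls $B_j$, each of probability at least some $\pi_0>0$, such that every such function is negative throughout one of them.

Let $E_T$ be the event that $\mathbf D_T\ge\mathbf D/2$, $\|\bar X-\mu\|\le\varepsilon_0$, and each $B_j$ contains at least $\pi_0T/2$ of the $X_t$. By the ergodic theorem, $\Pr(E_T)\to1$. We say that a statement holds *with confidence $z$* if it holds on $E_T$ outside an event of probability at most $Ce^{-z}$.

**Lemma 1.** *There is $C_0\ge1$ such that, for every $z\ge1$, with confidence $z$,*

$$\|\hat\beta(p)-\beta(p)-\mathbf J_T(p)^{-1}M(p)\|\le C\,s(p)\left(\frac{z+\log Tp}{Tp}\right)^{(1+\eta)/2}\quad\text{for all }p\in[C_0z/T,\alpha].$$

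*Proof.* Fix $r=2^{-j}\alpha$, $j\ge0$, with $n=Tr\ge C_0z$. Put $\ell=z+\log n$ and $\delta=A\sqrt{\ell/n}$, where $A\ge1$ is chosen below. Given $A$, a large $C_0$ makes $\delta$ as small as we wish. Until $A$ is chosen, the constants do not depend on it. Let

$$\mathcal S=\{(p,b):\ r/2\le p\le r,\ \|b-\beta(p)\|\le\delta s(p)\}.$$

For $(p,b)\in\mathcal S$, A.3 shows that $X_t^\top b=X_t^\top\beta(u_t(b))$ for a unique $u_t(b)<\bar\alpha$, with $|u_t(b)-p|\le Cr\delta$ and

$$u_t(b)-p=\frac{X_t^\top(b-\beta(p))}{X_t^\top\beta'(p)}+O(r\delta^{1+\eta}). \tag{A.2}$$

Notice that $u_t(b)=\Pr\{Y_t\le X_t^\top b\,|\,\mathcal F_t\}$.

The $b$-coordinates of $\mathcal S$ lie in a ball of radius $Cs(r)$. So $\mathcal S$ contains a net of at most $Cn^{k+1}$ points such that each $(p,b)\in\mathcal S$ has a neighbor $(p',b')$ with $|p-p'|\le1/T$ and $\max_{y\in\mathcal X}|y^\top(b-b')|\le q(r)/T$.

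Apply Freedman's inequality, with $(k+2)\ell$ in place of $z$, at each point of the net. Outside an event of probability $Ce^{-z}/n$, all net points satisfy

$$\|TM(p')\|\le C\sqrt{n\ell},$$

$$\Big\|\sum_tX_t\big[1\{Y_t\le X_t^\top b'\}-1\{U_t\le p'\}-u_t(b')+p'\big]\Big\|\le C(\sqrt{n\delta\ell}+\ell),$$

$$\#\{t:\ |U_t-p'|\le1/T\ \text{ or }\ |Y_t-X_t^\top b'|\le q(r)/T\}\le C\ell .$$

The last bound holds because each counted event has conditional probability at most $C/T$.

A subgradient of (2.1) at $b$ has the form $\psi=\sum_tX_t(e_t-p)$, where $1\{Y_t<X_t^\top b\}\le e_t\le1\{Y_t\le X_t^\top b\}$. Except for at most $C\ell$ indices, $e_t=1\{Y_t\le X_t^\top b'\}$ and $1\{U_t\le p\}=1\{U_t\le p'\}$. Also $|u_t(b)-u_t(b')|\le C/T$, and $\sqrt{n\delta\ell}+\ell\le2n\delta^{3/2}$. Since $\eta\le1/2$, (A.2) gives, uniformly over $\mathcal S$ and over subgradients,

$$\psi=T\mathbf J_T(p)(b-\beta(p))-TM(p)+O(n\delta^{1+\eta}),\qquad\|TM(p)\|\le Cn\delta/A . \tag{A.3}$$

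On $E_T$ the smallest eigenvalue of $\mathbf J_T(p)$ is at least $c/q(p)$. Hence, if $\|b-\beta(p)\|=\delta s(p)$,

$$\frac{(b-\beta(p))^\top\psi}{\|b-\beta(p)\|}\ge n\delta\,(c-C/A-C\delta^\eta).$$

Choose $A$, and then $C_0$, so that this is positive. By convexity every minimizer then satisfies $(p,\hat\beta(p))\in\mathcal S$. Taking $\psi=0$ in (A.3) proves the bound on $[r/2,r]$. These intervals cover $[C_0z/T,\alpha]$, and the probabilities $Ce^{-z}/n$ sum to at most $Ce^{-z}$. ∎

**Lemma 2.** *Let $\lambda=8/\pi_0$, $1\le K\le\alpha T/\lambda$, $d(p)=\beta(\lambda K/T)-\hat\beta(p)$ and $N_T=\#\{t:U_t\le1/T\}$. With confidence $K$, for all $0<p\le K/T$:*

*(a) $\|d(p)\|\le C\,x^\top d(p)$.*

*(b) $\|d(p)\|\le C\,\|\beta(\lambda K/T)-\beta(U_{(1)})\|$.*

*(c) $\|d(p)\|\ge c\,s(1/T)$ whenever $Tp<N_T$.*

*Proof.* Let $n_j=\#\{t:X_t\in B_j,\ U_t\le\lambda K/T\}$. Successive conditioning gives

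$$\mathbb E\exp\Big\{-n_j+(1-e^{-1})\frac{\lambda K}{T}\sum_t1\{X_t\in B_j\}\Big\}\le1 .$$

Hence $\Pr(\{n_j\le K\}\cap E_T)\le e^{-K}$. We may therefore assume that $n_j>K$ for all $j$.

The first-order condition for the intercept shows that at most $Tp\le K$ residuals are negative. If $y^\top d(p)<0$ for some $y\in\mathcal C$, then $y^\top d(p)<0$ throughout some $B_j$. All observations counted by $n_j$ would then satisfy

$$Y_t\le X_t^\top\beta(\lambda K/T)<X_t^\top\hat\beta(p),$$

which is impossible. So the affine function $y\mapsto y^\top d(p)$ is nonnegative on the balls of radius $\varepsilon_0$ around $x$ and $\bar X$. Its value at either center then bounds its slope and its intercept, up to a constant. This proves (a), and also $\|d(p)\|\le C\bar X^\top d(p)$.

No residual is negative at $b=\beta(U_{(1)})$. Comparing (2.1) at this point and at $\hat\beta(p)$ gives $\bar X^\top\hat\beta(p)\ge\bar X^\top\beta(U_{(1)})$, and (b) follows.

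If $Tp<N_T$, some observation with $U_t\le1/T$ has a nonnegative residual. For that observation,

$$X_t^\top d(p)\ge X_t^\top[\beta(2/T)-\beta(1/T)]\ge c\,s(1/T),$$

which proves (c). ∎

For a deterministic $u=u_T\in(0,\alpha)$, define $a_T(u)=\sqrt{\Lambda(u)/T}$ and

$$I_T(u)=\int_u^\alpha w(p)\,x^\top[\hat\beta(p)-\beta(p)]\,\mathrm dp,\qquad \mathbb L_T(u)=\int_u^\alpha w(p)\,x^\top\mathbf J(p)^{-1}M(p)\,\mathrm dp .$$

**Lemma 3.**

*(a) $|\sigma(u)-\sigma(u')|^2\le C|\Lambda(u)-\Lambda(u')|$, and $\sigma^2(u)\asymp\Lambda(u)$ as $u\to0$.*

*(b) If $z\ge1$ and $Tu\ge C_0z$, then $|I_T(u)|\le a_T(u)[C\sqrt z+o_P(1)]$ with confidence $z$.*

*(c) If $u\to0$ and $Tu\to\infty$, then $I_T(u)=\mathbb L_T(u)+o_P(a_T(u))$ and $\sqrt T\,I_T(u)/\sigma(u)\xrightarrow{d}\mathcal N(0,1)$.*

*Proof.* Put $K=Tu$.

*Step 1: the linear term.* We have $\mathbb L_T(u)=T^{-1}\sum_tX_t^\top\phi(U_t)$, where

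$$\phi(v)=\int_u^\alpha w(p)\,\mathbf J(p)^{-1}x\,(p-1\{v\le p\})\,\mathrm dp .$$

The summands are martingale differences, and $\sigma^2(u)=\mathbb E[X_t^\top\phi(U_t)]^2$. Since $\|w(p)\mathbf J(p)^{-1}x\|\le Ch(p)/p$, the inequalities of Cauchy–Schwarz and Hardy give

$$\sup_v\|\phi(v)\|^2\le C\Lambda(u)/u,\qquad\mathbb E\|\phi(U_t)\|^2\le C\Lambda(u). \tag{A.4}$$

The same calculation on the interval between $u$ and $u'$ gives the first part of (a).

For the lower bound, Jensen's inequality gives $\sigma^2(u)\ge\int_0^1[\mu^\top\phi(v)]^2\mathrm dv$. Because $\mathbf J(p)\beta'(p)=\mu$, for $u\le v\le p^*/2$ we have

$$\mu^\top[\phi(2v)-\phi(v)]=\int_v^{2v}w(p)\,x^\top\beta'(p)\,\mathrm dp\ge c\,h(v).$$

Squaring and integrating yields $\sigma^2(u)\ge c\,[\Lambda(u)-\Lambda(p^*/2)]$. For $u\le p^*/4$ this is at least a constant times $\Lambda(u)$, which completes (a).

By (A.4), the increments of $\mathbb L_T(u)$ are bounded by $Ca_T(u)/\sqrt K$, and their conditional variances sum to at most $Ca_T(u)^2$. For $K\ge z$, Freedman's inequality gives $|\mathbb L_T(u)|\le Ca_T(u)\sqrt z$ with confidence $z$.

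With $\Sigma=\mathbb E\phi(U_t)\phi(U_t)^\top$, the conditional variances of $\sqrt T\,\mathbb L_T(u)/\sigma(u)$ sum to $\operatorname{tr}(\Sigma\mathbf D_T)/\operatorname{tr}(\Sigma\mathbf D)$, which tends to one. Under the conditions of (c), the increments tend to zero uniformly. By the martingale central limit theorem (Hall and Heyde [10], Corollary 3.1), these two facts give a standard normal limit.

*Step 2: the Bahadur remainder.* By the Cauchy–Schwarz inequality, the remainder in Lemma 1 contributes to $I_T(u)$ at most

$$C\,a_T(u)\left[\int_K^\infty\Big(\frac{z+\log v}{v}\Big)^{1+\eta}\mathrm dv\right]^{1/2}\le C\,a_T(u)\,(z+\log K)^{(1+\eta)/2}K^{-\eta/2}.$$

This is at most $Ca_T(u)\sqrt z$ when $K\ge C_0z$. It is $o(a_T(u))$ for each fixed $z$ when $K\to\infty$.

*Step 3: replacing $\mathbf J_T$ by $\mathbf J$.* Let $\mathbf H(g)=\mathbb E[XX^\top/X^\top g]$, let $\mathbf H_T$ be its sample version, and put $g(p)=\beta'(p)/q(p)$. Then

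$$\mathbf J_T(p)^{-1}-\mathbf J(p)^{-1}=q(p)\,\Phi_T(g(p)),\qquad\Phi_T=\mathbf H_T^{-1}-\mathbf H^{-1}.$$

The vectors $g(p)$ lie in a fixed compact subset of the open cone $\{g:\min_{y\in\mathcal X}y^\top g>0\}$. Take a smooth function $\chi$ that equals one on this subset and has compact support in the cone.

By the ergodic theorem and equicontinuity, $\chi\Phi_T$ and its derivatives up to order $k+1$ tend to zero uniformly, almost surely. Its Fourier transform at $\omega$ is therefore bounded by $\varepsilon_T(1+\|\omega\|)^{-k-1}$, where $\varepsilon_T=o_P(1)$ depends only on the covariates. By Fourier inversion, the error from the replacement is at most

$$C\varepsilon_T\int_{\mathbb R^k}(1+\|\omega\|)^{-k-1}\Big\|\int_u^\alpha w(p)\,q(p)\,e^{i\omega^\top g(p)}M(p)\,\mathrm dp\Big\|\,\mathrm d\omega .$$

As in (A.4), the inner norm has second moment at most $Ca_T(u)^2$, uniformly in $\omega$. The error is thus $o_P(a_T(u))$.

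The three steps together prove (b) and (c). ∎

### Proof of Theorem 1

Write $a_T=a_T(p_T)$ and

$$\Delta_T=\frac{\hat\tau_T(x)-\tau_T(x)}{a_T},\qquad R_T=\frac{h(p_T)}{\sqrt{T\Lambda(p_T)}} .$$

The order of $\sigma^2(p_T)$ is given by Lemma 3(a). By (A.1), $R_T^2\le C/(Tp_T)$, so (ii) holds if $T\alpha_T\to\infty$.

Since $\Lambda$ is monotone, (A.1) also shows that it is slowly varying if and only if $p\,h(p)^2/\Lambda(p)\to0$. This ratio changes by a bounded factor when $p$ does. If $Tp_T$ is bounded, slow variation is therefore equivalent to (ii).

It is clear that (iii) implies (i). Before proving the other implications, we record a bound for the case in which $Tp_T\le K_0$. Apply Lemma 2(b) with an arbitrarily large constant. Since $1/(TU_{(1)})=O_P(1)$, (A.1) gives, for every fixed $K\ge K_0$,

$$\sup_{0<p\le K/T}\|\hat\beta(p)-\beta(p\vee T^{-1})\|=O_P(s(1/T)).$$

It follows that

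$$\int_{\alpha_T}^{K/T}w(p)\,x^\top[\hat\beta(p)-\beta(p\vee T^{-1})]\,\mathrm dp=O_P(h(p_T)/T)=O_P(R_Ta_T). \tag{A.5}$$

Together with Lemma 3(b), this gives

$$\Delta_T=O_P(1), \tag{A.6}$$

uniformly over functions $\beta$ that satisfy A.3 with given constants.

*(ii) implies (iii).* Passing to subsequences, we may assume that $Tp_T\to\infty$ or that $Tp_T\le K_0$. The first case is Lemma 3(c) with $u=\alpha_T$.

In the second case, for each fixed $K\ge K_0$, the integral in (A.5) is $o_P(a_T)$ and

$$\Lambda(p_T)-\Lambda(K/T)=O(h(p_T)^2/T)=o(\Lambda(p_T)).$$

Both statements remain true for some $K=K_T\to\infty$ with $K_T/T\to0$. Lemma 3(a) gives $\sigma(K_T/T)/\sigma(p_T)\to1$, and Lemma 3(c) with $u=K_T/T$ gives (iii).

*(i) implies (ii).* Suppose that $R_T$ is bounded away from zero along a subsequence. Then $Tp_T\le K_0$ along it, for some $K_0$. By (A.6) we may also assume that $\Delta_T\xrightarrow{d}\Delta$.

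For a small $\varepsilon>0$ and a large integer $m\ge2K_0$, put

$$z=\varepsilon m^{2+2\nu},\qquad K=C_0z .$$

Since $2+2\nu>1$, we have $z\ge1$ and $K\ge m$ for large $m$. For large $T$, $w(p)\asymp p^\nu$ on $(0,K/T]$. With $d(p)$ as in Lemma 2,

$$a_T\Delta_T=I_T(K/T)+\int_{\alpha_T}^{K/T}w(p)\,x^\top[\beta(\lambda K/T)-\beta(p\vee T^{-1})]\,\mathrm dp-\int_{\alpha_T}^{K/T}w(p)\,x^\top d(p)\,\mathrm dp .$$

We bound the three terms with confidence $z$, using constants that do not depend on $m$ or $\varepsilon$.

The first term is at most $a_T[C\sqrt z+o_P(1)]$, by Lemma 3(b). By Fubini's theorem and the Cauchy–Schwarz inequality, the second is at most

$$C\int_{p_T}^{\lambda K/T}h(p)\,\mathrm dp\le Ca_T\sqrt z .$$

The last integrand is nonnegative by Lemma 2(a). On the event $\{N_T\ge m\}$, parts (a) and (c) of that lemma show that its integral is at least

$$c\,s(1/T)\int_{m/(2T)}^{m/T}p^\nu\,\mathrm dp\ge c'\,m^{1+\nu}R_Ta_T\ge c_1m^{1+\nu}a_T .$$

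On this event, therefore, $\Delta_T\le(C\sqrt\varepsilon-c_1)m^{1+\nu}+o_P(1)$. Fix $\varepsilon$ so that $C\sqrt\varepsilon\le c_1/4$. Since $N_T$ is asymptotically Poisson with mean one, for all large $m$,

$$\Pr\{\Delta\le-c_1m^{1+\nu}/2\}\ge\frac{e^{-1}}{m!}-C\exp(-\varepsilon m^{2+2\nu})\ge\exp(-2m\log m).$$

For a normal or degenerate law the left-hand side would be $O(\exp(-cm^{2+2\nu}))$. So $\Delta$ is neither normal nor degenerate, and the convergence of types theorem rules out (i). ∎

### Proof of Corollary 1

(i) By Fubini's theorem, the two centerings differ by at most $C\int_0^{1/T}h$. Fix $\varepsilon\in(0,1/2)$. For large $T$, $\Lambda(p/2)\le(1+\varepsilon)\Lambda(p)$ for all $p\le1/T$. The Cauchy–Schwarz inequality on the intervals $[2^{-j-1}/T,2^{-j}/T]$ gives

$$\int_0^{1/T}h(p)\,\mathrm dp\le a_T\sqrt\varepsilon\,\sum_{j\ge0}\Big(\frac{1+\varepsilon}2\Big)^{j/2}.$$

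The difference is thus finite and $o(a_T)$.

(ii) Now $h(p)=p\,q(p)$. Put $G(p)=Q(\alpha)-Q(p\wedge\alpha)$, so that $cG(U_t)\le S_t\le CG(U_t)$. We have $h(p)\le CG(p)$ for $p\le\alpha/2$. Together with Hardy's inequality, this gives, for small $p$,

$$\mathbb E\min\{G(U_t),G(p)\}^2\asymp\Lambda(p).$$

In particular, $\mathbb ES_t^2<\infty$ if and only if $\Lambda(0)<\infty$, and then both properties in (ii) hold. So assume that $G$ is unbounded.

By Lévy's criterion, $S_t$ is attracted to the normal law if and only if

$$r^2\Pr\{S_t>r\}=o(\mathbb E\min\{S_t,r\}^2)\quad\text{as }r\to\infty .$$

This property is unchanged when $S_t$ is replaced by $G(U_t)$. With $r=G(p)$ it becomes $p\,G(p)^2=o(\Lambda(p))$. For each $K\ge2$ and small $p$, splitting $\int_p^\alpha q$ at $Kp$ gives

$$c\,h(p)\le G(p)\le C_K\,h(p)+\sqrt{\Lambda(p)/(Kp)} .$$

The criterion is therefore equivalent to $p\,h(p)^2=o(\Lambda(p))$, which is slow variation of $\Lambda$.

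(iii) If $\Lambda(0)<\infty$, use part (i) and Lemma 3(a). If $\Lambda(0)=\infty$, then $\sqrt Ta_T\to\infty$. The proof of Theorem 1 shows that $\Delta_T$ has a nondegenerate limit along a subsequence, whether or not $R_T\to0$. This excludes tightness at rate $\sqrt T$ under any centering. ∎

### Proof of Theorem 2

Notice that $\mu^\top\gamma=1$ and $X^\top\gamma\asymp1$. Let $\mathbf e_1$ be the first unit vector, let $b_{-1}$ denote $b$ without its first coordinate, and put

$$\mathcal K=\{b:\ y^\top b\le0\text{ for all }y\in\mathcal X\}.$$

On $\mathcal K$ we have $\|b\|\le-C\mu^\top b$.

*Step 1: existence and uniqueness of $Z(v)$.* Almost surely, every open set that meets $\mathcal X$ contains infinitely many $X_i^*$. As $Y_i^*<0$, the lower semicontinuous convex function $\Psi$ is infinite outside $\mathcal K$. Hence the maximum $V(v)$ in (4.1) is attained in $\mathcal K$. It is negative, because $\Psi(0)>0$.

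Comparison with $b=(\min_iY_i^*)\mathbf e_1$ gives $\mu^\top Z(v)\ge V(v)/v\ge\min_iY_i^*$. The function $V$ is convex, with subgradient $\mu^\top Z(v)$ at $v$. So $\mu^\top Z(v)$ is unique for all but countably many $v$, and

$$\|Z(v)\|\le-C\mu^\top Z(v)\le C'\,|Y_1^*|,\qquad\int_0^K\mu^\top Z(v)\,\mathrm dv=V(K). \tag{A.7}$$

It remains to consider the slopes. Fix $v$ and $i$, and regard $V(v)$ as a function of $(\tilde x,y)=(X^*_{i,-1},Y_i^*)$ with the other points fixed. The maximizers stay bounded when $(\tilde x,y)$ does, so this function is locally Lipschitz. The pair $(\tilde x,y)$ has a density given the other points. By Rademacher's theorem, the function is almost surely differentiable at the realized pair.

If $b$ is a maximizer, moving to $(\tilde x+d,\,y+d^\top b_{-1})$ leaves the criterion at $b$ unchanged, so it cannot decrease $V(v)$. As this holds for all $d$,

$$\nabla_{\tilde x}V+b_{-1}\,\partial_yV=0 .$$

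This determines $b_{-1}$, unless $\partial V/\partial Y_i^*=0$ for every $i$.

Suppose that all these derivatives vanish. As a function of $(Y_1^*,\dots,Y_n^*)\in\mathbb R^n$, $V(v)$ is finite and concave, so it is then maximal at the realized point. Setting these $n$ responses to zero gives $V(v)\ge v\min_{i>n}Y_i^*$. The right-hand side tends to zero as $n\to\infty$, contradicting $V(v)<0$. Fubini's theorem now gives uniqueness for almost every $v$, almost surely.

*Step 2: convergence of the extreme part.* Let $f\ge0$ be continuous with compact support in $[0,\infty)\times\mathcal X$, and put $\bar f(y)=\int_0^\infty(1-e^{-f(v,y)})\,\mathrm dv$. For large $T$, successive conditioning gives

$$\mathbb E\prod_t\frac{e^{-f(TU_t,X_t)}}{1-\bar f(X_t)/T}=1 .$$

The product of the denominators is bounded away from zero and tends to $\exp(-\mathbb E\bar f(X))$ by the ergodic theorem. So the Laplace functional of the point process $\{(TU_t,X_t)\}$ converges to that of $\{(\Gamma_i,X_i^*)\}$.

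By Skorokhod's representation we may assume that, almost surely, $\bar X\to\mu$ and the point with the $i$th smallest $U_t$ converges to $(\Gamma_i,X_i^*)$, for every $i$. The rest of each sample is drawn from its conditional law.

Put $c_T=|Q(1/T)|$. Karamata's theorem gives $c_T\sim s(1/T)/\xi$, and $\beta(v/T)/c_T\to-\gamma v^{-\xi}$ locally uniformly in $v>0$. Since $\xi<1$, the integrals over $(0,K]$ converge as well.

The vector $Z_T(v)=\hat\beta(v/T)/c_T$ maximizes

$$v\bar X^\top b-\Psi_T(b),\qquad\Psi_T(b)=\sum_t(X_t^\top b-Y_t/c_T)_+ .$$

Almost surely there is $R$ such that each ball $B_j$ contains more than $K$ of the $X_i^*$ with $\Gamma_i<R$. The argument for Lemma 2(b), with $R$ in place of $\lambda K$, shows that $Z_T$ is bounded on $(0,K]$, uniformly in large $T$.

If $b_T\to b$, then $\liminf\Psi_T(b_T)\ge\Psi(b)$, as one sees by keeping finitely many terms. If $b$ is interior to $\mathcal K$, only boundedly many terms of $\Psi_T(b)$ are nonzero, so $\Psi_T(b)\to\Psi(b)$.

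Any limit point of $Z_T(v)$ thus does at least as well in (4.1) as every interior point of $\mathcal K$. For $b\in\mathcal K$ and $\varepsilon>0$, the point $b-\varepsilon\mathbf e_1$ is interior and $\Psi(b-\varepsilon\mathbf e_1)\le\Psi(b)$. So every limit point is a maximizer. Step 1 and bounded convergence give, almost surely,

$$\int_0^K[Z_T(v)-\beta(v/T)/c_T]\,\mathrm dv\to\Xi_K,\qquad\Xi_K=\int_0^K[Z(v)+\gamma v^{-\xi}]\,\mathrm dv .$$

*Step 3: proof of (i).* Karamata's theorem gives $Ta_T(K/T)/c_T\to\xi(2\xi-1)^{-1/2}K^{1/2-\xi}$. Apply Lemma 3(b) at $k$ linearly independent points of $\mathcal X^\circ$. For $z\ge1$ and $K\ge C_0z$,

$$\limsup_T\Pr\Big\{\Big\|\int_K^{\alpha T}[Z_T(v)-\beta(v/T)/c_T]\,\mathrm dv\Big\|>C\sqrt z\,K^{1/2-\xi}\Big\}\le Ce^{-z}.$$

Taking differences for two values of $K$ and using Step 2 shows that $\Xi_K$ is Cauchy in probability. Its limit satisfies

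$$\Pr\{\|\Xi-\Xi_K\|>C\sqrt z\,K^{1/2-\xi}\}\le Ce^{-z},\qquad K\ge C_0z . \tag{A.8}$$

Letting $T\to\infty$ and then $K\to\infty$ proves (i).

*Step 4: proof of (ii).* For $x\in\mathcal X^\circ$ we have $x^\top Z(v)\le0$, so $x^\top\Xi_K\le CK^{1-\xi}$. Taking $K=C_0z$ in (A.8) gives $\Pr\{x^\top\Xi>Cz^{1-\xi}\}\le Ce^{-z}$. This is the bound on the right tail.

For the other assertion, put $B=|Y_1^*|$, $\vartheta=\vartheta(X_1^*)$ and $v_1=X_1^{*\top}\vartheta$. Then $1\le v_1<K_1$ for a constant $K_1$. Let $\Gamma_1\to0$, holding the $X_i^*$ and the differences $\Gamma_i-\Gamma_1$ fixed. Then $\sup_{i\ge2}|Y_i^*|/B\to0$. By (A.7) and the argument of Step 2, $Z(v)/B$ is bounded and its limit points maximize

$$v\,\mu^\top b-(X_1^{*\top}b+1)_+\quad\text{over }b\in\mathcal K .$$

Write $b=-\theta b_0$, with $\theta\ge0$ and $b_0\in\mathcal P$. The criterion becomes $-v\theta-(1-\theta X_1^{*\top}b_0)_+$. Its unique maximizer is $b=-\vartheta/v_1$ if $v<v_1$, and $b=0$ if $v>v_1$. Hence the bounded random variable

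$$\delta=\Big\|\vartheta+B^{-1}\int_0^{K_1}Z(v)\,\mathrm dv\Big\|$$

tends to zero as $\Gamma_1\to0$.

Now take $z=3\log r$ and $K=C_0z$. Evaluating (4.1) at $b=-\gamma K^{-\xi}$ and using (A.7),

$$-\int_0^K\mu^\top Z(v)\,\mathrm dv\le K^{1-\xi}+B+C\,\Gamma_2^{-\xi}\,\#\{i:\Gamma_i\le K\}.$$

We have $\Pr\{\Gamma_2^{-\xi}>r^{2/3}\}\le r^{-4/(3\xi)}$, and the count exceeds $3K$ with probability at most $e^{-K}$. Together with (A.8), this shows that outside an event of probability $o(r^{-1/\xi})$,

$$\Xi=\int_0^KZ(v)\,\mathrm dv+o(r),\qquad-\int_0^K\mu^\top Z(v)\,\mathrm dv\le B+o(r),$$

where the $o(r)$ terms have deterministic bounds.

Since $\mu^\top\vartheta=1$, the second relation and (A.7) give $\int_{K_1}^K\|Z(v)\|\,\mathrm dv\le CB\delta+o(r)$. Outside the same event, therefore,

$$\|\Xi+B\vartheta\|\le CB\delta+o(r).$$

Integrate over $\Gamma_1=y\,r^{-1/\xi}$, for which $B/r=y^{-\xi}X_1^{*\top}\gamma$. Outside the exceptional event, only a bounded range of $y$ is compatible with $x^\top\Xi<-r$. Dominated convergence gives

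$$r^{1/\xi}\Pr\{x^\top\Xi<-r\}\to\int_0^\infty\Pr\{y^{-\xi}X^\top\gamma\;x^\top\vartheta(X)>1\}\,\mathrm dy=c(x).$$

*Step 5: proof of (iii).* The law of $\Xi$ depends only on $\xi$, $\gamma$ and the law of $X$. We may therefore use independent data with $\beta(p)=-\gamma p^{-\xi}$ on $(0,1)$, so that $c_T=T^\xi$.

Fix $K\ge1$. The event $\{TU_{(1)}>K\}$ has limiting probability $e^{-K}$. Given this event, the sample follows the model with coefficient function

$$\beta_K(p)=\beta\big(K/T+(1-K/T)p\big).$$

For $T\ge2K$ this function satisfies A.3 with constants free of $K$ and $T$, and the corresponding function $\Lambda$ is bounded by $C(K/T)^{1-2\xi}$.

Apply (A.6) to this model, together with $\int_0^{1/T}h\le\sqrt{\Lambda(0)/T}$ to change the centering. For large $T$, with conditional probability at least $1/2$, the estimator is within $CT^{\xi-1}$ of the CES of $\beta_K$, where $C$ does not depend on $K$.

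Direct integration shows that $\alpha T^{1-\xi}$ times the difference between the CES of $\beta_K$ and that of $\beta$ tends to $x^\top\gamma\,K^{1-\xi}/(1-\xi)$. By part (i),

$$\Pr\Big\{x^\top\Xi\ge\frac{x^\top\gamma\,K^{1-\xi}}{1-\xi}-C\Big\}\ge\frac{e^{-K}}2,\qquad K\ge1 .$$

Taking $K=(\theta x^\top\gamma)^{1/\xi}$ gives, as $\theta\to\infty$,

$$\log\mathbb Ee^{\theta x^\top\Xi}\ge\frac{\xi}{1-\xi}\,(x^\top\gamma)^{1/\xi}\,\theta^{1/\xi}-O(\theta).$$

Suppose that $x^\top\Xi$ is stable. As $c(x)>0$ for $x\in\mathcal X^\circ$, part (ii) shows that its index is $1/\xi$ and that its Lévy measure has density $c(x)\xi^{-1}|y|^{-1-1/\xi}$ on $y<0$ and vanishes on $y>0$. Then

$$\begin{aligned}\log\mathbb Ee^{\theta x^\top\Xi}&=\frac{c(x)}{\xi}\int_0^\infty(e^{-\theta y}-1+\theta y)\,y^{-1-1/\xi}\,\mathrm dy+O(\theta)\\&=\frac{\xi}{1-\xi}\,\Gamma(2-1/\xi)\,c(x)\,\theta^{1/\xi}+O(\theta).\end{aligned}$$

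Comparing the two expressions gives $\Gamma(2-1/\xi)\,c(x)\ge(x^\top\gamma)^{1/\xi}$, which proves (iii). ∎

### Proof of Theorem 3

(i) Put $n=Tu$. By (5.1), $q(p)\le Cp^{-1-\xi}$. Lemma 1 and $\mathbb E\|M(p)\|^2\le Cp/T$ give

$$\hat\beta(ju)-\beta(ju)=O_P(u^{-\xi}n^{-1/2}),\qquad j=1,2,4 .$$

Lemma 3(b), with uniform weights, gives $I_T(u)=O_P(u^{1-\xi}n^{-1/2})$. Integrating (5.1), and using $\int_0^u\beta=u\beta(u)-\int_0^up\,\beta'(p)\,\mathrm dp$, we obtain

$$\beta(2p)-\beta(p)=(1-2^{-\xi})\,\gamma p^{-\xi}+O(p^{\rho-\xi}),$$

$$\int_0^u\beta(p)\,\mathrm dp=u\beta(u)-u\,\varphi(\xi)[\beta(2u)-\beta(u)]+O(u^{1-\xi+\rho}).$$

Since $\bar X^\top\gamma\ge\kappa/L$, it follows that $\hat\xi-\xi=O_P(n^{-1/2}+u^\rho)$. The function $\varphi$ is smooth on $[\xi_1,\xi_2]$, so

$$\tilde\tau_T(x)-\tau(\alpha\,|\,x)=O_P\big(u^{1-\xi}(n^{-1/2}+u^\rho)\big).$$

All these bounds are uniform over the class. The choice $u=T^{-1/(1+2\rho)}$ proves (i).

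(ii) Let $u=T^{-1/(1+2\rho)}$. Take a smooth function $f\ge0$, not identically zero and supported in $[1,2]$, and put

$$\pi(p)=p+\varepsilon u^{1+\rho}f(p/u).$$

Consider returns that are independent of each other and of the covariates, with quantile function $Q_0(p)=-p^{-\xi}$ or $Q_1=Q_0\circ\pi$. The coefficient functions are $Q_0\mathbf e_1$ and $Q_1\mathbf e_1$.

The ratio $Q_1'/Q_0'$ equals one outside $[u,2u]$. On that interval it is $1+O(\varepsilon u^\rho)$ and has derivative $O(\varepsilon u^{\rho-1})$. The first model satisfies A.3 with constant $6$ in place of $L$. Since $L\ge7$, both models belong to $\mathcal M_\xi$ for small $\varepsilon$.

The density of $\pi(U_t)$ is $1+O(\varepsilon u^\rho)$ on $[u,2u]$ and one elsewhere on $(0,1)$. The $\chi^2$ divergence for one observation is thus at most $C\varepsilon^2u^{1+2\rho}=C\varepsilon^2/T$. For small $\varepsilon$, the total variation distance between the two laws of the sample is at most $1/2$.

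For large $T$, the two values of the CES differ by at least $c\,\varepsilon u^{1-\xi+\rho}=c\,\varepsilon\,\epsilon_T(\xi)$. Under one of the two laws, any estimator must miss by half this amount with probability at least $1/4$.

(iii) Now $\sqrt n\,u^\rho\to0$, so the bias terms in (i) are negligible. The projection in the definition of $\hat\xi$ is inactive with probability tending to one. By the delta method there are constant vectors $c_1,c_2,c_4$ such that

$$\sqrt n\,u^{\xi-1}[\tilde\tau_T(x)-\tau(\alpha\,|\,x)]=\sqrt n\,u^{\xi-1}I_T(u)+\sqrt n\,u^\xi\sum_{j=1,2,4}c_j^\top[\hat\beta(ju)-\beta(ju)]+o_P(1).$$

By Lemma 1, Lemma 3(c) and the uniform convergence of $\mathbf H_T$, we may replace $\hat\beta-\beta$ by $\mathbf J^{-1}M$ throughout. The result is a sum of martingale differences bounded by $Cn^{-1/2}$.

By (5.1), $u^{1+\xi}\mathbf J(vu)^{-1}\to\xi v^{-1-\xi}\mathbf H(\gamma)^{-1}$, with norm bounded by $Cv^{-1-\xi}$. Since $\xi>1/2$, dominated convergence and $\mathbf D_T\to\mathbf D$ show that the sum of the conditional variances tends to the variance of

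$$\frac1\alpha\int_1^\infty x^\top\mathbb G(v)\,\mathrm dv+\sum_{j=1,2,4}c_j^\top\mathbb G(j),\qquad\mathbb G(v)=\xi v^{-1-\xi}\,\mathbf H(\gamma)^{-1}\mathbf D^{1/2}\,\mathbb B(v),$$

where $\mathbb B$ is a standard $k$-dimensional Brownian motion. This variance is positive, because the increments of $\mathbb B$ after $v=4$ enter only through the integral, with a nonzero coefficient. The martingale central limit theorem completes the proof. ∎
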